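# The Price of Hybrid Privacy: Tight Bounds on Enforcing Record-level and User-level Guarantees Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid personalized differential privacy (Hybrid-PDP), introduced by Ding, Chen and Dong, requires one mechanism to respect record-level and user-level budgets at once. We ask what "at once" costs. If a query can be answered with error $\alpha$ under each level alone, by what factor can its optimal error under both exceed $\alpha$? We call the worst such factor the *price of hybrid privacy*.

Under pure privacy, the price for $k$-dimensional queries is $O(k)$ in every norm and for arbitrary personalized budgets up to 1. For uniform budgets it is 1 when one level implies the other, and $\Theta(k)$ in every other case. Under approximate privacy, the largest price in $\ell_p$ is $k^{\min\{1,\,1/2+1/p\}}$, up to factors of $\ln(1/\delta)$. In particular, it remains nearly linear in $k$ for Euclidean error. The main tool is a *lifting* construction, which turns any private release problem satisfying a weak sensitivity bound into a query that is easy at each level and hard at both.

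## 1 Introduction

*Differential privacy* (DP) [2] can protect a single record or everything that one user contributes. *Personalized DP* (PDP) [3] lets the strength of protection vary among the protected units. Ding, Chen and Dong [1] observed that when records and users have separate budgets, neither level need imply the other. They proposed *Hybrid-PDP*, which imposes both, and reduced it to record-DP at the most stringent effective budget in the dataset.

That reduction does not say how much error is due to combining the levels. Consider a bank whose regulator sets budgets for transactions and whose customers set budgets for themselves. One team has an accurate mechanism that satisfies the regulator, and another has an accurate mechanism that satisfies the customers. The bank needs a single release that satisfies everyone.

If both mechanisms add data-independent noise to the true answer, the bank can add both noises, and the errors simply add. But mechanisms often adapt to the data, for instance by privately choosing a threshold. A choice that is safe at one level may be unsafe at the other. This leads to our question:

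> *If a query can be answered accurately under record-level privacy, and also under user-level privacy, can it be answered accurately under both?*

### 1.1 Our Results

The answer depends on the dimension $k$ of the query's output. We make three contributions.

- **An upper bound for arbitrary budgets.** The optimal hybrid error is at most $O(1+k/\ln(1/\beta))$ times the larger single-level optimum, where $\beta$ is the failure probability and budgets are at most $\frac12\ln(1/\beta)$ (Theorem 5.1). For every scalar query, combining the levels costs a constant factor.
- **A dichotomy.** For uniform budgets, this bound is tight in every norm whenever neither level implies the other, even with two records per user. The gap survives enlarging both budgets, up to half the factor at which one of the given mechanisms already satisfies both levels (Theorem 5.2).
- **Tight exponents for approximate privacy.** Two single-level mechanisms imply a weak sensitivity bound. Conversely, every finite problem obeying that bound embeds in a query with two accurate single-level mechanisms (Theorem 6.1). This determines the largest price in every $\ell_p$, up to logarithms (Theorem 6.2). In $\ell_2$ it is about $k$, although Gaussian noise would suggest $\sqrt k$.

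All hard queries are defined on every dataset, and their single-level mechanisms are accurate on every dataset. Complete proofs are in Appendix A.

## 2 Related Work

The closest work is [1], which defines the model and lists its approximate version as future work. Ghazi et al. [4] design mechanisms with simultaneous per-attribute and per-person guarantees for particular tasks, and [5] converts item-level algorithms to user-level ones on i.i.d. data. Hybrid-PDP is an instance of metric privacy [6], whose optimal error is studied in [7]. To our knowledge, no earlier work bounds the optimum under two guarantees in terms of the optima under each.

Several of our tools are known. The sampling step of the upper bound is a variant of the inverse sensitivity mechanism [8], used as in robustness-to-privacy reductions [9, 10]. Packing arguments and the $K$-norm distribution come from [11]. Lemma 4 is a fingerprinting argument in the spirit of [12]. High-girth covers appear in distributed lower bounds [13], whose construction Lemma 2 follows. The contrast between trees and high-girth graphs is familiar from Property A in coarse geometry [14], and our parity code is the $\mathbb Z_2$-homology cover used in [15, 16]. What is new is the question, the separating queries and the lifting theorem.

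## 3 Preliminary

### 3.1 Notation

Each record belongs to one user. A dataset is a finite set of records with at most $m$ per user. For the lower bounds, we assume infinitely many possible users, each with at least $m$ possible records.

A *record step* inserts or deletes a record $r$ and has budget $\Phi_{\rm rec}(r)$. A *user step* inserts, or deletes, any set of records of one user $u$ and has budget $\Phi_{\rm user}(u)$. Let $d(D,D')$ be the infimum of the total budget over paths from $D$ to $D'$ that use steps of either kind.

A query $Q$ maps datasets to a normed space $X=(\mathbb R^k,\|\cdot\|)$. A mechanism $\mathcal M$ has *error* $\alpha$ if $\Pr[\|\mathcal M(D)-Q(D)\|\le\alpha]\ge1-\beta$ for every $D$. We write $L=\ln(1/\beta)$ and $a_+=\max\{a,0\}$. The letter $C$ denotes a sufficiently large absolute constant.

### 3.2 Differential Privacy at One and Two Levels

Two distributions are *$(\phi,\delta)$-close* if each gives every event at most $e^\phi$ times its probability under the other, plus $\delta$.

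**Definition 3.1.** A mechanism is *record-private* if its outputs are $(\phi,\delta)$-close across every record step, where $\phi$ is that step's budget. It is *user-private* if the same holds for user steps, and *hybrid* if it is both.

We work in two settings.

- **Pure.** Here $\delta=0$, so hybrid means Hybrid-PDP. We assume $\beta\le0.1$ and that all budgets are at most $L/2$. This includes all budgets up to 1.
- **Approximate.** Budgets take uniform values $\varepsilon_{\rm rec}\le\varepsilon_{\rm user}\le1$, with $\beta=0.1$ and $0<\delta\le\varepsilon_{\rm rec}/10$.

We use sequential composition and the Laplace, Gaussian and exponential mechanisms [17]. We also use group privacy: across $n$ protected steps of total budget $w$, outputs are $(w,ne^w\delta)$-close.

## 4 The Price of Hybrid Privacy

### 4.1 Definition and Basic Properties

Let $\mathrm{Opt}_{\rm rec}(Q)$, $\mathrm{Opt}_{\rm user}(Q)$ and $\mathrm{Opt}_{\rm hyb}(Q)$ be the infimal errors of the three kinds of mechanism. The third is at least each of the first two.

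**Definition 4.1.** For fixed privacy parameters, $\mathrm{Price}(X)$ is the least $P\ge1$ such that every query with values in $X$ satisfies
$$\mathrm{Opt}_{\rm hyb}(Q)\le P\cdot\max\{\mathrm{Opt}_{\rm rec}(Q),\mathrm{Opt}_{\rm user}(Q)\}.$$
In the approximate setting we write $\mathrm{Price}_\delta(X)$.

### 4.2 Straw-man: Reusing One of the Two Mechanisms

For uniform budgets, put
$$\lambda_1=\frac{\varepsilon_{\rm user}}{\varepsilon_{\rm rec}},\qquad \lambda_2=\frac{m\,\varepsilon_{\rm rec}}{\varepsilon_{\rm user}},\qquad \lambda=\min\{\lambda_1,\lambda_2\}.$$
Under pure privacy, a user-private mechanism protects records with budget $\lambda_1\varepsilon_{\rm rec}$. A record-private mechanism protects users with budget $\lambda_2\varepsilon_{\rm user}$. Hence the price is 1 when $\lambda\le1$. When $\lambda>1$, reusing a mechanism may overspend a budget by the factor $\lambda$.

## 5 The Price under Pure Privacy

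### 5.1 Path-sorting: An Upper Bound for Arbitrary Budgets

Each mechanism controls $Q$ along paths of its own kind, up to an additive loss of $2\alpha$. A mixed path could incur this loss at every change of kind, so we sort it first.

**Lemma 1.** *In either setting, if $Q$ has a record-private mechanism and a user-private mechanism, each with error $\alpha>0$, then*
$$\|Q(D)-Q(D')\|\le a+b\,d(D,D'),\qquad a=6\alpha,\quad b=8\alpha/L. \tag{1}$$

*Proof Sketch.* Any path can be replaced, at no extra budget, by user deletions, then record steps, then user insertions. Apply group privacy to the three segments. ∎

> **Algorithm 1: Hybrid Mechanism**
> 1. For $z\in\mathbb R^k$, let $\mathrm{len}(D,z)=\inf_{D'}\{d(D,D')+\|z-Q(D')\|/b\}$.
> 2. Return $z$ with density proportional to $\exp(-\mathrm{len}(D,z)/2)$.

**Theorem 5.1.** *In the pure setting, for all budget functions and every $k$-dimensional $X$,*
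$$\mathrm{Price}(X)\le44+23k/L.$$

*Proof Sketch.* The score is 1-Lipschitz for $d$. By (1), the output density is within a known factor of a $K$-norm density centered at $Q(D)$. ∎

*Remark.* The same proof applies when accuracy is required only on a family of datasets closed under deletion, with privacy still required everywhere. One restricts the infimum to that family. An example is $\{D:\varepsilon_{\min}(D)\ge\tau\}$, with $\varepsilon_{\min}$ as in [1].

### 5.2 Double-lead: A Matching Lower Bound

Algorithm 1 uses nothing about the two mechanisms except (1). We show that no method does better in general.

Fix uniform budgets with $\lambda>1$ and a number $1\le t<(1+\lambda)/2$. Set
$$\sigma=1-\frac{2t}{1+\lambda},\qquad N=2^k,\qquad \theta=\frac{\ln(2N/\beta)}{1-\sigma/2}.$$
By volume comparison, the unit ball of $X$ contains points $v_1,\dots,v_N$ at pairwise distances at least $1/2$. Think of them as feature vectors of products. Label each possible record as a purchase of one product, so that each product has infinitely many users with $m$ possible purchases of it.

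Popularity can be measured in two ways:
$$S^{\rm rec}_j=\varepsilon_{\rm rec}\cdot\#\{\text{purchases of }j\},\qquad S^{\rm user}_j=\varepsilon_{\rm user}\cdot\#\{\text{users who bought }j\}.$$
For each measure let $\mathrm{lead}_j=S_j-\max_{i\ne j}S_i$. The *double-lead query* is
$$Q(D)=\sum_j\mu_j(D)v_j,\qquad \mu_j=\Big(\min\Big\{\frac{\mathrm{lead}^{\rm rec}_j-\theta}{\lambda_2},\frac{\mathrm{lead}^{\rm user}_j-\theta}{\lambda_1}\Big\}\Big)_+ .$$
At most one $\mu_j$ is positive. The query reports the product that clearly leads on both measures, scaled by its margin.

**Theorem 5.2.** *The double-lead query has record-private and user-private mechanisms with error $3L/\sigma$. Every hybrid mechanism, even with both budgets multiplied by $t$, has error at least*
$$\frac{\sigma(k-1)}{24t}-\frac{3L}{8}.$$

*Proof Sketch.* Each level finds the leader using its own measure. A mixed path reaches a dataset with any prescribed leader more cheaply than either kind of path alone, which permits a packing argument. ∎

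Taking $t=1$ gives the dichotomy. For uniform budgets and every $k$-dimensional norm,
$$\mathrm{Price}(X)=\begin{cases}\Theta\big(1+k/\ln(1/\beta)\big)&\text{if }\varepsilon_{\rm rec}<\varepsilon_{\rm user}<m\,\varepsilon_{\rm rec},\\ 1&\text{otherwise.}\end{cases}$$
The constant in the lower bound depends only on $\lambda$, and is absolute for $\lambda\ge2$.

## 6 The Price under Approximate Privacy

The packing argument compares datasets at distance $\Theta(k)$, so it fails once $k\gg\ln(1/\delta)$. This section uses a different obstruction. Throughout, $\varepsilon=\varepsilon_{\rm user}$.

### 6.1 Lifting: Making a Hard Problem Locally Easy

Let $G$ be a finite connected graph with degrees at most $\Delta$, where $\Delta\ge2$. A mechanism on $V(G)$ is *$(\eta,\delta')$-private* if adjacent vertices give $(\eta,\delta')$-close outputs. Call $f:V(G)\to X$ *admissible* if
$$\|f(z)-f(z')\|\le1+\varepsilon\,d_G(z,z')\quad\text{for all }z,z'. \tag{2}$$
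This is the analogue of (1) when every edge has budget $\varepsilon$.

On a rooted tree, a point can be released privately by moving it a random distance toward the root. The error does not depend on $k$. We therefore replace $G$ by a graph that is locally a tree but is no easier globally. The remaining difficulty is to choose a nearby root.

A *covering map* $\varphi:H\to G$ is a surjection on vertices that maps the neighbors of each $v$ bijectively onto the neighbors of $\varphi(v)$.

**Lemma 2.** *For every $g\ge3$, $G$ has a connected cover $H$ of girth greater than $g$ with at most $|V(G)|\,\Delta^{O(g)}$ vertices.*

*Proof Sketch.* Take a color-matched product of $G$ with a regular graph of large girth. ∎

Fix an admissible $f$ and an integer
$$R\ge\max\{\max_z\|f(z)\|/\varepsilon,\ \ln|V(G)|+4\}.$$
Let $H=(V,E)$ be the cover for $g=48R$. Regard its edges as unit intervals, with path distance $\rho$. The closed ball $T_w$ of radius $12R$ about a vertex $w$ is a tree whose own distance equals $\rho$.

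For a point $\xi$ of $H$, let $\bar f(\xi)=f(\varphi(v))$, where $v$ is a fixed nearest vertex. Since $\varphi$ does not increase distances,
$$\|\bar f(\xi)\|\le\varepsilon R,\qquad \|\bar f(\xi)-\bar f(\xi')\|\le2+\varepsilon\rho(\xi,\xi'). \tag{3}$$

### 6.2 Parity-coding: Storing a Vertex in a Dataset

Fix $o\in V$. Let $\mathcal S(v)$ be the family of edge sets whose odd-degree vertices are exactly $\{o\}\triangle\{v\}$. It is nonempty because $H$ is connected. For $x\in[0,1]^E$, put
$$c_x(v)=\min_{S\in\mathcal S(v)}\|x-\mathbf 1_S\|_1,\qquad F_x(\xi)=\max_{v\in V}\{\rho(\xi,v)-2c_x(v)\}.$$
We decode $x$ as a fixed minimizer $\pi(x)$ of $F_x$ over the points of $H$. Define $F^w_x$ on $T_w$ by restricting the maximum to vertices of $T_w$.

**Lemma 3 (Stability of decoding).**

*(a) $F_x^w$ has a unique minimizer $\pi_w(x)$, and $\rho(\pi_w(x),\pi_w(x'))\le2\|x-x'\|_1$.*

*(b) If $c_x(w)\le3R$, then $\pi_w(x)=\pi(x)$.*

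*(c) If $S\in\mathcal S(v)$, then $\pi(\mathbf 1_S)=v$.*

*Proof Sketch.* On a tree, $F_x^w$ grows at unit rate away from its minimizer. When $c_x(w)$ is small, distant vertices do not affect the maximum. ∎

We store the code twice. For each edge $e$, designate $s=\lceil\lambda_1\rceil$ *light* users with one record each, and one *heavy* user with $m$ records. All these users are distinct. Let $x_e$ and $y_e$ be the fractions of the light and heavy records for $e$ that are present in $D$. Other records are ignored.

The *lifted query* is $Q(D)=\psi(\gamma)\,\bar f(\pi(x))$, where
$$\gamma=\min_{v\in V}\{c_x(v)+c_y(v)\},\qquad \psi(\gamma)=\min\{1,(1-\gamma/R)_+\}.$$
It vanishes unless both copies are near codes for a common vertex.

### 6.3 Overall Mechanism

One record barely affects $y$, and one user barely affects $x$. Each level therefore has one copy from which it can afford to choose a root.

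> **Algorithm 2: Single-level Mechanism**
> 1. Set $x^\star=y$ for record privacy, or $x^\star=x$ for user privacy.
> 2. Draw $w\in V$ with probability proportional to $\exp(-\lambda\varepsilon\,c_{x^\star}(w)/6)$.
> 3. Let $\xi=\pi_w(x)$ and $\tilde h=\rho(w,\xi)-2-(6/\varepsilon)\ln(1/\delta)+\mathrm{Lap}(6/\varepsilon)$. Let $\tilde\xi$ be the point at distance $\tilde h$ from $w$ on the path from $w$ to $\xi$, clipped to its endpoints.
> 4. Let $\tilde\gamma=\gamma+\mathrm{Lap}(3/\varepsilon)$. Return $\psi(\tilde\gamma)\bar f(\tilde\xi)$.

**Theorem 6.1 (Lifting).** *Let $f$ be admissible and $\lambda\varepsilon\ge C\ln\Delta$.*

*(i) The lifted query has record-private and user-private mechanisms with error $40+6\ln(1/\delta)$.*

*(ii) Any hybrid mechanism for it yields a $(3\varepsilon,\delta')$-private mechanism on $G$ that estimates $f$ with the same error, where $\delta'=61\lambda_1\delta$.*

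*Proof Sketch.* For (i), step 2 finds a root that satisfies Lemma 3(b) whenever $\psi(\gamma)>0$. For (ii), store a random code for a random lift of the input vertex in both copies. Adjacent inputs can be coupled so that their codes differ in one edge. ∎

### 6.4 Consequences for $\ell_p$ Error

It remains to find hard admissible functions. Kashin's theorem [18] gives an absolute constant $\kappa\ge1$ and, for each $k$, a subspace $W\subseteq\mathbb R^k$ of dimension at least $k/2$ on which $\|\zeta\|_2\le\kappa\|\zeta\|_1/\sqrt k$. After a small rotation and an increase in $\kappa$, we may assume that $W$ lies in no coordinate hyperplane.

Put $a_0=\sqrt k/(120\varepsilon)$. Let $G_W$ be the subgraph of the grid $\mathbb Z^k$ induced by the corners of all closed unit grid cubes that meet $\{\zeta\in W:\|\zeta\|_2\le5a_0\}$. It is finite and connected, with degrees at most $2k$. Every vertex is within $\ell_\infty$ distance 1 of $W$, so any two vertices satisfy
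$$\|z-z'\|_2\le\kappa\|z-z'\|_1/\sqrt k+4\kappa\sqrt k. \tag{4}$$
Thus long paths in $G_W$ have small Euclidean displacement. Nevertheless, a vertex is hard to estimate privately.

**Lemma 4.** *If $\varepsilon\le1/120$ and $\delta'\le3\varepsilon/\sqrt k$, no $(3\varepsilon,\delta')$-private mechanism on $G_W$ estimates its input with Euclidean error $a_0-1$.*

*Proof Sketch.* The clipped bias would be a bounded vector field on $W$ whose divergence is too negative throughout a large ball. ∎

**Theorem 6.2.** *In the approximate setting, let $k\ge2$, $1\le p\le\infty$ and $\delta\le\varepsilon_{\rm rec}/(Ck)$.*

*(i) $\mathrm{Price}_\delta(\ell_p^k)=O\big(k^{\min\{1,\,1/2+1/p\}}\ln(1/\delta)\big)$.*

*(ii) If $\lambda\varepsilon\ge C\ln k$, then $\mathrm{Price}_\delta(\ell_p^k)=\Omega\big(k^{\max\{1/2,\,1/p\}}/\ln(1/\delta)\big)$.*

*(iii) If also $\varepsilon\le1/k$, then $\mathrm{Price}_\delta(\ell_p^k)=\Omega\big(k^{\min\{1,\,1/2+1/p\}}/\ln(1/\delta)\big)$.*

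*Proof Sketch.* Part (i) uses (1) with Algorithm 1 or Gaussian noise. Parts (ii) and (iii) lift a full grid and $G_W$, respectively. ∎

For $p=1$ and $p=\infty$, the exponents already match at $\varepsilon=1$ with $m=O(\ln^2k)$. For all $p$, they match at $\varepsilon=1/k$ with $m=O(k^2\ln^2k)$. In both cases $\delta$ may be inverse polynomial in $k$.

## 7 Conclusion

For scalar queries, Hybrid-PDP costs a constant factor more than the harder of its two levels. For vector queries, it can cost a factor proportional to the dimension under pure privacy, and nearly as much under approximate privacy.

These are asymptotic worst-case results. Algorithm 1 is not efficient in general, and the lifted queries use very large datasets. For $1<p<\infty$ and $\varepsilon_{\rm user}>1/k$, the exact dependence of the approximate price on the budgets remains open.

## A Proofs of Theorems and Lemmas

### A.1 Proof of Lemma 1

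Take a path from $D$ to $D'$ of total budget $w$. Let $U^-$ and $U^+$ be the users for which it contains a deleting or an inserting user step, respectively. Every record of $D\setminus D'$ whose owner is outside $U^-$ is deleted by a record step. The analogous statement holds for $D'\setminus D$ and $U^+$. Hence the following path has budget at most $w$:

1. Delete the records of $D\setminus D'$ owned by $U^-$, using one user step per user.
2. Use record steps to delete the rest of $D\setminus D'$, and then to insert the records of $D'\setminus D$ not owned by $U^+$.
3. Insert the remaining records, using one user step per user.

Every intermediate set is contained in $D$ or $D'$, so it is a valid dataset.

Cut each segment greedily into pieces of budget at most $L/2$. Two consecutive pieces of a segment have total budget above $L/2$, so there are at most $3+4w/L$ pieces.

Suppose that $Q$ differed by more than $2\alpha$ between the ends of a piece. Apply group privacy, for the mechanism that protects this piece, to the ball of radius $\alpha$ around one of the two answers. In the pure setting this gives $1-\beta\le e^{L/2}\beta=\sqrt\beta$, which is false. In the approximate setting the piece has at most $L/(2\varepsilon_{\rm rec})$ steps. We then get $0.9\le\sqrt{0.1}+\sqrt{10}\,L/20<0.7$, which is also false.

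Summing over the pieces and taking the infimum over paths proves (1). ∎

### A.2 Proof of Theorem 5.1

Take any $\alpha$ above both single-level optima. A step of budget $\phi$ changes $\mathrm{len}(D,z)$ by at most $\phi$, so Algorithm 1 is hybrid with $\delta=0$. By (1), and by the choice $D'=D$,
$$\frac{\|z-Q(D)\|-a}{b}\le\mathrm{len}(D,z)\le\frac{\|z-Q(D)\|}{b}.$$
The output density is therefore well defined. It is at most $e^{a/(2b)}$ times the probability density proportional to $e^{-\|z-Q(D)\|/(2b)}$.

Under the latter density, $Y=\|z-Q(D)\|/(2b)$ has the Gamma$(k,1)$ law, so $\mathbb Ee^{Y/2}=2^k$. By Markov's inequality, the error of Algorithm 1 exceeds $\tau$ with probability at most $e^{a/(2b)}2^ke^{-\tau/(4b)}$. This equals $\beta$ at
$$\tau=2a+4b(k\ln2+L)\le(44+23k/L)\alpha.\qquad∎$$

### A.3 Proof of Theorem 5.2

**Single-level mechanisms.** In any step, all scores move in the same direction. A record step thus changes the two leads by at most $\varepsilon_{\rm rec}$ and $\varepsilon_{\rm user}$, respectively. A user step changes them by at most $m\varepsilon_{\rm rec}$ and $\varepsilon_{\rm user}$. Hence $\mu=\max_j\mu_j$ changes by at most $\phi$ across any step of budget $\phi$.

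At either level, draw $J$ with probability proportional to $\exp((1-\sigma/2)S_J)$, using that level's score. Return $(\mu+\mathrm{Lap}(2/\sigma))v_J$. Because the scores move together, the selection costs $(1-\sigma/2)\phi$. The Laplace step costs $\sigma\phi/2$.

If $\mu=0$, the choice of $J$ does not matter. If $\mu_j>0$, then $\Pr[J\ne j]\le Ne^{-(1-\sigma/2)\theta}=\beta/2$. So the error is at most $(2/\sigma)\ln(2/\beta)\le3L/\sigma$.

**Hybrid mechanisms.** Put $h=\ln(N/2)/(2t)$. Let $D_j$ consist of $\lfloor h/\varepsilon_{\rm rec}\rfloor$ users who buy $j$ once and $\lfloor h/\varepsilon_{\rm user}\rfloor$ users who buy it $m$ times. Then $d(\emptyset,D_j)\le2h$, and on $D_j$,
$$\mathrm{lead}^{\rm rec}_j\ge(1+\lambda_2)(h-\varepsilon_{\rm user}),\qquad \mathrm{lead}^{\rm user}_j\ge(1+\lambda_1)(h-\varepsilon_{\rm user}).$$
Moreover,
$$\frac{\theta}{1+\lambda}=\frac{1-\sigma}{1-\sigma/2}\Big(h+\frac{\ln(4/\beta)}{2t}\Big)\le(1-\sigma/2)h+L.$$
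The common value $\mu^*=\mu_j(D_j)$ therefore satisfies
$$\mu^*\ge h-\varepsilon_{\rm user}-\frac{\theta}{1+\lambda}\ge\frac{\sigma h}{2}-\frac{3L}{2}.$$

If the error were below $\mu^*/4$, the accuracy balls around the $N$ answers $\mu^*v_j$ would be disjoint. Group privacy would give them total probability at least $N(1-\beta)e^{-2th}=2(1-\beta)>1$ on the empty dataset. So the error is at least $\mu^*/4$. The claim follows because $h=(k-1)\ln2/(2t)$ and $(\ln2)/16>1/24$. ∎

### A.4 Proof of Lemma 2

By Vizing's theorem, the edges of $G$ have a proper coloring with $\Delta+1$ colors. By Erdős and Sachs [19], there is a $(\Delta+1)$-regular graph of girth above $g$ on $\Delta^{O(g)}$ vertices. Its bipartite double cover $B$ also has girth above $g$, and splits into $\Delta+1$ perfect matchings. Use these as color classes.

On $V(G)\times V(B)$, join $(z,b)$ to $(z',b')$ when $zz'$ and $bb'$ are edges of the same color. The first projection is a covering map. Consecutive edges of a cycle have different colors, so the cycle projects to a closed non-backtracking walk in $B$. Its length therefore exceeds $g$. Any connected component is the required cover. ∎

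### A.5 Proof of Lemma 3

Toggling the edges of a shortest $v$–$w$ path maps $\mathcal S(v)$ onto $\mathcal S(w)$. Conversely, if $S\in\mathcal S(v)$, $S'\in\mathcal S(w)$ and $v\ne w$, then $S\triangle S'$ has odd degree exactly at $v$ and $w$, so it contains a $v$–$w$ path. Therefore
$$|c_x(v)-c_x(w)|\le\rho(v,w)\le c_x(v)+c_x(w). \tag{5}$$

(a) Let $\xi^*$ minimize $F_x^w$, and let $\xi\ne\xi^*$ lie in $T_w$. Suppose that every vertex attaining the maximum at $\xi^*$ lay in the component of $T_w\setminus\{\xi^*\}$ containing $\xi$. Then a short move toward $\xi$ would decrease $F_x^w$. So some maximizing vertex $v$ satisfies $\rho(\xi,v)=\rho(\xi,\xi^*)+\rho(\xi^*,v)$, which gives
$$F_x^w(\xi)\ge F_x^w(\xi^*)+\rho(\xi,\xi^*).$$
This proves uniqueness. Now apply the inequality for $x$ at $\pi_w(x')$ and for $x'$ at $\pi_w(x)$, and add. Since $|F_x^w-F_{x'}^w|\le2\|x-x'\|_1$ pointwise, we obtain $2\rho(\pi_w(x),\pi_w(x'))\le4\|x-x'\|_1$.

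(b) By (5), a vertex $v\notin T_w$ has $c_x(v)>9R\ge3c_x(w)$. For every $\xi$,
$$\rho(\xi,v)-2c_x(v)\le\rho(\xi,w)+c_x(w)-c_x(v)\le\rho(\xi,w)-2c_x(w).$$
Thus $F_x=F_x^w$ on $T_w$. Also $F_x(w)\le c_x(w)\le3R$ by (5), whereas $F_x(\xi)\ge\rho(\xi,w)-6R>6R$ outside $T_w$. So the global minimizer lies in $T_w$ and equals $\pi_w(x)$.

(c) Here $c_x(v)=0$. Hence $F_x(v)\le0$ by (5), while $F_x(\xi)\ge\rho(\xi,v)$ for all $\xi$. ∎

### A.6 Proof of Theorem 6.1

**Privacy of Algorithm 2.** A record step changes only $x$, by at most $1/s$, or only $y$, by at most $1/m$, in $\ell_1$. For a user step these bounds are $1/s$ and $1$. So a protected step of budget $\phi$ moves the pair $(x,y)$ by at most $\phi/\varepsilon$, and moves $x^\star$ by at most $\phi/(\lambda\varepsilon)$. Steps 2 and 4 therefore cost $\phi/3$ each.

For step 3, fix $w$. By Lemma 3(a), the two points $\xi,\xi'$ are at distance at most $2\phi/\varepsilon\le2$. Their paths from $w$ share an initial segment of length $h_0\ge\rho(w,\xi)-2$, and $\Pr[\tilde h>h_0]\le\delta$. On $\{\tilde h\le h_0\}$, the point $\tilde\xi$ is the same function of $\tilde h$ for both inputs. The two densities of $\tilde h$ are within a factor $e^{\phi/3}$. So step 3 costs $(\phi/3,\delta)$, and composition gives $(\phi,\delta)$.

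**Utility.** We have $\ln|V|+4=O(R\ln\Delta)$, which is at most $\lambda\varepsilon R/6$ for large $C$. Thus
$$\Pr\big[c_{x^\star}(w)>\min_v c_{x^\star}(v)+R\big]\le|V|e^{-\lambda\varepsilon R/6}\le e^{-4}.$$
With probability at least $1-3e^{-4}>0.9$, this event does not occur and both Laplace variables are within four times their scales. By (3), the error is then at most
$$12+\psi(\gamma)\,\|\bar f(\tilde\xi)-\bar f(\pi(x))\|.$$

If $\gamma\ge R$, the second term vanishes. Otherwise let $v$ attain $\gamma$. Then $c_{x^\star}(w)\le2R$. If $x^\star=y$, inequality (5) gives
$$c_x(w)\le c_x(v)+\rho(v,w)\le c_x(v)+c_y(v)+c_y(w)\le3R.$$
In both cases Lemma 3(b) gives $\xi=\pi(x)$. Since $\rho(\tilde\xi,\xi)\le2+(6\ln(1/\delta)+24)/\varepsilon$, the second term is at most $28+6\ln(1/\delta)$. This proves (i).

**Reduction.** Given $z\in V(G)$, draw $(v,S)$ uniformly from
$$\Omega(z)=\{(v,S):\varphi(v)=z,\ S\in\mathcal S(v)\}.$$
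Run the hybrid mechanism on the dataset $D_S$ of all designated records for the edges of $S$. There $x=y=\mathbf 1_S$ and $\gamma=0$, so $Q(D_S)=f(z)$ by Lemma 3(c). The error is thus unchanged.

Let $z'$ be adjacent to $z$, and let $v'$ be the unique neighbor of $v$ with $\varphi(v')=z'$. The map $(v,S)\mapsto(v',S\triangle\{vv'\})$ is a bijection from $\Omega(z)$ to $\Omega(z')$. Matched datasets differ by $s$ record steps and one user step, of total budget $s\varepsilon_{\rm rec}+\varepsilon\le3\varepsilon$. Their outputs are $(3\varepsilon,(s+1)e^3\delta)$-close, and $(s+1)e^3\le61\lambda_1$. Averaging over the bijection proves (ii). ∎

### A.7 Proof of Lemma 4

Suppose that $\mathcal A$ is such a mechanism. Let $P$ be the orthogonal projector onto $W$. Let $\Pi$ be the nearest-point map onto $K=\{\zeta\in W:\|\zeta\|_2\le a_0\}$. It is 1-Lipschitz and monotone, meaning that $\langle\Pi(\zeta)-\Pi(\zeta'),\zeta-\zeta'\rangle\ge0$. It agrees with $P$ on vectors of length at most $a_0$. Define
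$$u(z)=\mathbb E\,\Pi(\mathcal A(z)-z)\in K.$$

For adjacent vertices $z$ and $z'=z+\omega e_i$, with $\omega=\pm1$, write $\omega(u_i(z')-u_i(z))=\mathrm I+\mathrm{II}$, where
$$\mathrm I=\omega\,\mathbb E[\Pi_i(\mathcal A(z')-z')-\Pi_i(\mathcal A(z)-z')],$$
$$\mathrm{II}=\omega\,\mathbb E[\Pi_i(\mathcal A(z)-z')-\Pi_i(\mathcal A(z)-z)].$$

If $Z,Z'$ are $(\eta,\delta')$-close and $|q|\le a_0$, then treating the positive and negative parts of $q$ separately gives
$$\mathbb Eq(Z')-\mathbb Eq(Z)\le(e^\eta-1)\mathbb E|q(Z)|+2a_0\delta'.$$
Since $e^{3\varepsilon}-1\le6\varepsilon$ and $\Pi$ is 1-Lipschitz,
$$\mathrm I\le6\varepsilon\big(\mathbb E|\Pi_i(\mathcal A(z)-z)|+1\big)+2a_0\delta'.$$

The integrand of II, including the sign $\omega$, is never positive, by monotonicity. It equals $-P_{ii}$ when $\|\mathcal A(z)-z\|_2\le a_0-1$. Hence $\mathrm{II}\le-0.9P_{ii}$.

Let $z$ be a corner of one of the cubes defining $G_W$, and let the signs $\omega_i$ point into that cube. Using $\|\Pi(\cdot)\|_1\le a_0\sqrt k$ and $\operatorname{tr}P\ge k/2$,
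$$\sum_i\omega_i\big(u_i(z+\omega_ie_i)-u_i(z)\big)\le6\varepsilon a_0\sqrt k+6\varepsilon k+2a_0k\delta'-0.45k\le-0.3k, \tag{6}$$
because each positive term is at most $k/20$.

Extend $u$ multilinearly over each cube. The extension is continuous and takes values in $K$. At an interior point of a cube, the trace of its Jacobian is the average of the left side of (6) over the corners, with the multilinear weights. So this trace is at most $-0.3k$.

The Jacobian has range in $W$, so its trace equals the divergence of $u|_W$ within $W$. Almost every point of $W$ is interior to a cube, since $W$ lies in no coordinate hyperplane. Thus $u|_W$ is a Lipschitz field on the ball of radius $5a_0$ with divergence at most $-0.3k$ almost everywhere.

However, $\|u\|_2\le a_0$. By the divergence theorem, the average divergence on that ball is at least $-a_0\dim W/(5a_0)\ge-0.2k$. This is a contradiction. ∎

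### A.8 Proof of Theorem 6.2

**(i)** Lemma 1 and the argument of A.2 give the bound $O(k)$. For $p\ge2$, define
$$\hat Q_i(D)=\inf_{D'}\{Q_i(D')+b\,d(D,D')\}.$$
By (1), $Q_i-a\le\hat Q_i\le Q_i$. A step of budget $\phi$ changes $\hat Q$ by at most $b\phi\sqrt k$ in $\ell_2$. Adding independent Gaussian noise of standard deviation $2b\sqrt{k\ln(2/\delta)}$ to each coordinate is therefore hybrid. The $\ell_p$ error is $O(\alpha k^{1/2+1/p}\sqrt{\ln k\,\ln(1/\delta)})$, and $\ln k\le\ln(1/\delta)$.

For the lower bounds we may assume that $k$ is large, since the price is at least 1. By Theorem 6.1, it suffices to find admissible functions that are hard for $(3\varepsilon,\delta')$-private mechanisms, where $\delta'\le61\varepsilon/(Ck)$.

**(ii)** Let $n\in(k/2,k]$ be a power of two, and work in $n$ of the $k$ coordinates. Let $G$ be the grid $\{0,\dots,q\}^n$ with $q=\lceil1/\varepsilon\rceil$. Put $f(z)=Uz/q$, where $U$ is the identity if $p\le2$, and $n^{-1/p}$ times a Hadamard matrix if $p>2$. The columns of $U$ have unit $\ell_p$ norm, so $f$ is admissible.

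Consider inputs $qx$ with $x\in\{0,1\}^n$. Given an estimate of $f$ with error $\alpha$, invert $U$ and round. With probability at least 0.9, this gives $\hat x$ within Hamming distance $h=(2\alpha)^{\min\{p,2\}}$ of $x$. By group privacy, flipping one bit of $x$ gives $(6,0.1)$-close outputs when $C$ is large.

For uniform $x$ and $i$, consider the event that $\hat x$ is within distance $h$ of $x$ and $\hat x_i=x_i$. On input $x$, its average probability is at least $0.9(1-h/n)$. On input $x\oplus e_i$, the event means that $i$ is one of at most $h+1$ wrong coordinates, so its average probability is at most $(h+1)/n$. Therefore
$$0.9(1-h/n)\le e^6(h+1)/n+0.1.$$
Hence $h=\Omega(n)$ and $\alpha=\Omega(k^{\max\{1/2,1/p\}})$.

**(iii)** On $G_W$, put $f(z)=\varepsilon\sqrt k\,z/(4\kappa)$. By (4) and $\varepsilon k\le1$,
$$\|f(z)-f(z')\|_2\le\varepsilon\|z-z'\|_1/4+\varepsilon k\le1+\varepsilon\,d_{G_W}(z,z').$$
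By Lemma 4, estimating $f$ requires Euclidean error at least $\varepsilon\sqrt k\,(a_0-1)/(4\kappa)=\Omega(k)$.

For $p\ge2$, we have $\|\cdot\|_p\le\|\cdot\|_2\le k^{1/2-1/p}\|\cdot\|_p$. So $f$ is admissible in $\ell_p$ and requires error $\Omega(k^{1/2+1/p})$.

For $p<2$, the function $k^{1/2-1/p}f$ is admissible in $\ell_p$. An estimate of it with error $\alpha$ gives an estimate of $z$ with $\ell_1$ error $4\kappa\alpha/\varepsilon$. Moving to the $\ell_1$-nearest vertex at most doubles this error. Then (4) and Lemma 4 give
$$\frac{8\kappa^2\alpha}{\varepsilon\sqrt k}+4\kappa\sqrt k\ \ge\ \frac{\sqrt k}{120\varepsilon}-1.$$
Since $\varepsilon\le1/k$ and $k$ is large, $\alpha=\Omega(k)$.

In (ii) and (iii), dividing by the single-level error $40+6\ln(1/\delta)$ gives the stated prices. ∎
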